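\documentclass[journal]{IEEEtran}

\usepackage[numbers,sort&compress,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\giid}{\gamma_{\mathrm{iid}}}

\begin{document}

\title{Up to a Constant, I.I.D.\ Channels Are the Worst Case for Weighted Age--Energy Scheduling with Imperfect Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile device keeps several items of information fresh by downloading them, and pays for both energy and age of information. Its connectivity is arbitrary, and it may see the present channel only through noisy estimates or costly probes. We determine the optimal randomized competitive ratio, up to a constant factor, for every such system in which the channel has finitely many states, sensing and downloading take place within one slot, and the device knows which downloads succeed. For linear age costs, in the worst case over the weights of the items, the ratio lies between $\Gamma/2$ and $8\Gamma$. Here $\Gamma$ is a one-slot quantity: the largest factor by which knowing the present state helps a stationary policy on an i.i.d.\ channel. Thus the ratio against an adversary is at most 16 times the ratio on the worst i.i.d.\ channel of known law. Constants depending only on $p$ suffice for non-decreasing age costs with $f(xa)\le x^pf(a)$ for $x\ge1$, and a growth condition of this kind is necessary. As an application, with $n$ items, linear age costs, one request of cost $c$ per slot, and ON/OFF estimates that err independently with probability $\delta\le1/2$, the optimal ratio is $\Theta(1+\delta n+\sqrt{\delta}\,c^{1/4})$.
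\end{abstract}

\section{Introduction}
Navigation, cooperative driving and remote monitoring all act on a local copy of information that keeps changing elsewhere. The \textit{age of information} \cite{kaul} measures how old that copy is. A battery-powered device can keep the age low only by spending energy, so it must decide when to download, what to download, and at what power.

Tseng and Hsu \cite{tseng} pointed out that stationary channel models poorly describe a device that moves freely and runs its application for an unknown time. They let the ON/OFF connectivity be arbitrary and compared an online scheduler with the best offline schedule. Their device keeps one item of information and sees the present channel exactly. They left three directions open: multiple items, imperfect channel estimation, and partial information about the connectivity pattern.

Behind these lies a more basic question: \textit{how much harder is an arbitrary channel than a stationary one?} One would expect the answer to depend on what the device can observe. A device that sees the channel poorly has to rely on its statistics, and an arbitrary channel has none. In this paper we show that, for weighted linear age and a general class of observation mechanisms, the two optimal competitive ratios differ by at most a universal constant.

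\subsection{Contributions}
Our model allows any number of items, any finite set of channel states, and any way of estimating, probing and transmitting within a slot. The outcome of a slot depends only on the state and on what the device does in that slot, and the device learns which items it received. Algorithms may be randomized. Unless stated otherwise, ratios are worst-case over the running time and over the weights of the items, each weight being zero or at least a given base value.

The main result is Theorem~\ref{thm:main}. Let $\gamma^*$ be the optimal competitive ratio against arbitrary connectivity, and let $\giid$ be the corresponding ratio for i.i.d.\ channels whose law is given to the device. For linear age costs,
\begin{align*}
\Gamma/2\le\giid\le\gamma^*\le8\Gamma,
\end{align*}
where $\Gamma$ compares two one-slot optimization problems. For age costs of degree at most $p$ (Section~\ref{sub:age}), the constants depend only on $p$. They never depend on the number of items or states, the energy costs, or the observation mechanism. The algorithm remembers only the present ages.

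The theorem reduces competitive analysis in this model to a static calculation. We use it on the three directions of \cite{tseng} and on power control.
\begin{itemize}
\item For $n$ items with age cost $a^p$, one request per slot, and independent noisy ON/OFF estimates, we express the order of $\gamma^*$ through the receiver operating characteristic of the estimator (Theorem~\ref{thm:roc}).
\item For one item with linear age, suppose the required energy is a power of two in $[1,c]$ and is estimated with a log-normal error of fixed deviation $\sigma>0$. Then $\gamma^*=\exp((\sigma/2+o(1))\sqrt{\ln c})$ (Theorem~\ref{thm:power}).
\item If estimates are independent across slots given the states, revealing all future estimates in advance improves $\gamma^*$ by at most a constant factor (Corollary~\ref{cor:forecast}).
\end{itemize}
We also examine the assumptions. In the model of \cite{tseng}, a positive non-decreasing age cost $f$ admits a ratio bounded uniformly in the downloading cost if and only if $f(2a)/f(a)$ is bounded (Theorem~\ref{thm:doubling}). If outages can occur, the worst case over weights is unnecessary for one item. For several items with linear costs, it can then be replaced by the worst case over subsets of items at a logarithmic loss (Theorem~\ref{thm:fixed}).

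\subsection{Related works}
The ratio $e/(e-1)$ in \cite{tseng} is proved as the downloading cost grows with the running time fixed. Liu et al.\ \cite{liu} noted this limitation and gave a 3-competitive algorithm for every running time. Hsu and Tseng \cite{hsu} allowed adversarial age increments and unobserved update costs in a known range, and found the asymptotically optimal ratio. These works treat one item and assume that the device knows whether a transmission can succeed.

For $n$ users and no energy cost, Banerjee et al.\ \cite{banerjee} proved an $O(n^2)$ upper bound and an $\Omega(n)$ lower bound without channel knowledge. We reuse their hard distribution in Theorem~\ref{thm:roc}. With exact knowledge, Mandal et al.\ \cite{mandal} bounded the ratio of a greedy policy for $n\le3$. Regret is studied for time-varying age costs in \cite{tripathi} and for non-stationary channels in \cite{wang}. Each of these analyses is specific to its observation model.

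On stationary channels, randomized and max-weight policies are within constant factors of optimal \cite{kadota,talak}, and \cite{talak} studies the gain from channel knowledge. Our Lemma~\ref{lem:iid} adapts the standard bounds of that literature. For queueing objectives, \cite{gopalan} treats partial knowledge of stationary channels, and \cite{neely} treats arbitrary observed channels against a finite-lookahead benchmark.

Deriving lower bounds from random inputs is routine. Our contribution is the converse, which fails for other online problems such as the Steiner tree problem \cite{garg}. Using the minimax theorem in each slot to turn responses to distributions into one robust action is Blackwell's idea \cite{blackwell}; see \cite{lattimore} for a related method for regret under partial monitoring. Valuing a refresh by the accumulated holding cost comes from the TCP acknowledgment problem \cite{dooly}, which \cite{tseng} connected to age. The new step is a rescaling of the items (Lemma~\ref{lem:scalar}) that converts any dual solution into an i.i.d.\ instance of the same system.

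\section{System overview}
We describe the network in Section~\ref{sub:network}, the age costs in Section~\ref{sub:age}, and the performance measures in Section~\ref{sub:problem}.

\subsection{Network model}\label{sub:network}
A device keeps items $i=1,\dots,n$ during slots $t=1,\dots,T$. The channel state $s(t)$ belongs to a finite set $\cS$. It may record which access points are in range, which items they hold, and what power is needed to reach them. The \textit{connectivity pattern} $\bs=(s(1),\dots,s(T))$ is arbitrary and is fixed in advance.

In each slot the device runs a \textit{procedure} from a set $\cU$. A procedure is a complete plan for one slot. It says which estimates to read, what to probe, which items to request and at what power, and each step may depend on the earlier ones. Running $u$ in state $s$ produces a non-negative downloading cost, a set of refreshed items, and possibly other observations. Given the past, the law of this outcome depends only on $(u,s)$. The device learns which items were refreshed.

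Let $C(u,s)$ be the expected downloading cost, including any cost of sensing. Let $q_i(u,s)$ be the probability that item $i$ is refreshed. We assume the following.
\begin{enumerate}
\item The set of vectors $(C(u,s),q_i(u,s))_{s,i}$, for $u\in\cU$, is convex and compact.
\item Some procedure, called \textit{idling}, costs nothing in every state.
\item For every $i$, we have $q_i(u,s)>0$ for some $u$ and $s$.
\end{enumerate}
Convexity says that the device may toss coins. The first assumption holds, for example, when $\cU$ consists of all randomized rules that map an observation to one of finitely many actions \cite{dww}.

An \textit{online} scheduling algorithm selects each procedure from the outcomes of earlier slots. It knows neither $\bs$ nor $T$, and it learns about $s(t)$ only through the procedure it runs. An \textit{offline} algorithm uses the same procedures but knows $\bs$.

\subsection{Age model}\label{sub:age}
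Let $d_i(t)\in\{0,1\}$ indicate that item $i$ is refreshed in slot $t$. Its age at the beginning of a slot satisfies $a_i(1)=1$ and
\begin{align*}
a_i(t+1)=\begin{cases}1&\text{if }d_i(t)=1,\\ a_i(t)+1&\text{otherwise.}\end{cases}
\end{align*}
Item $i$ has a non-decreasing age cost $f_i:[1,\infty)\to(0,\infty)$. Except in Section~\ref{sub:doubling}, we assume that $f_i$ has \textit{degree at most} $p\ge1$, meaning that
\begin{align}
f_i(xa)\le x^pf_i(a)\quad\text{for all }x,a\ge1.\label{eq:degree}
\end{align}
Such a function is continuous. We write $f_i(1/0)$ for its limit at infinity. The costs are \textit{linear} if $f_i(a)=w_ia$ for all $i$.

An application may ignore some items and need others more urgently. A \textit{profile} is a non-zero vector $\br$ with entries in $\{0\}\cup[1,\infty)$. Under $\br$, item $i$ has the age cost $f_i^{[r_i]}$, where
\begin{align*}
f^{[r]}(a)=r\,f(ra)\ \text{ for }r\ge1,\qquad f^{[0]}=0.
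\end{align*}
This operation preserves Eq.~(\ref{eq:degree}). For $f(a)=a^p$, a profile simply gives each item a weight that is zero or at least one.

\subsection{Problem formulation}\label{sub:problem}
The expected total cost of algorithm $\pi$, which runs $u(t)$ in slot $t$, is
\begin{align*}
J_\br(\bs,\pi)=\E\sum_{t=1}^T\Big(C(u(t),s(t))+\sum_if_i^{[r_i]}(a_i(t))\Big).
\end{align*}
Let $OPT_\br(\bs)$ be its infimum over offline algorithms. All algorithms know the system and the profile.

\begin{define}
The optimal \textbf{competitive ratios} are
\begin{align*}
\gamma(\br)=\inf_{\pi}\sup_{T,\,\bs}\frac{J_\br(\bs,\pi)}{OPT_\br(\bs)},\qquad\gamma^*=\sup_\br\gamma(\br),
\end{align*}
where $\pi$ is online. The \textbf{i.i.d.\ ratio} is
\begin{align*}
\giid=\sup_{\br,\,\mu}\ \liminf_{T\to\infty}\ \inf_\pi\frac{\E\,J_\br(\bs,\pi)}{\E\,OPT_\br(\bs)},
\end{align*}
where the states are i.i.d.\ with law $\mu$, and the online algorithm $\pi$ may depend on $\mu$ and $T$.
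\end{define}

Clearly $\giid\le\gamma^*$. The model of \cite{tseng} has one item, $f(a)=a$, an exactly observed ON/OFF state, and a cost $c$ per download. Ages there start from zero, which changes the total cost by a factor of at most two when $c\ge1$.

\section{Primal-dual formulation}
Section~\ref{sub:stationary} defines $\Gamma$ and relates it to i.i.d.\ channels. Section~\ref{sub:pd} introduces a one-slot program whose dual variables form an i.i.d.\ channel.

\subsection{Stationary system}\label{sub:stationary}
Let $\mu$ be a law on $\cS$. For a map $v:\cS\to\cU$, put
\begin{align*}
C(v,\mu)&=\textstyle\sum_s\mu(s)\,C(v(s),s),\\
q_i(v,\mu)&=\textstyle\sum_s\mu(s)\,q_i(v(s),s).
\end{align*}
We identify a procedure $u$ with a constant map, and define
\begin{align*}
\Phi(\mu,\br)&=\min_{u\in\cU}\Big\{C(u,\mu)+\sum_if_i^{[r_i]}\Big(\frac1{q_i(u,\mu)}\Big)\Big\},\\
\Phi^*(\mu,\br)&=\min_{v:\cS\to\cU}\Big\{C(v,\mu)+\sum_if_i^{[r_i]}\Big(\frac1{q_i(v,\mu)}\Big)\Big\}.
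\end{align*}
For linear costs, $\Phi$ is the least long-run average cost of repeating one procedure on the i.i.d.\ channel $\mu$. The quantity $\Phi^*$ is the same cost when the present state is disclosed for free.

\begin{define}
The \textbf{value of channel knowledge} is
\begin{align*}
\Gamma=\sup_\br\Gamma(\br),\qquad\Gamma(\br)=\sup_{\mu:\,\Phi^*(\mu,\br)<\infty}\frac{\Phi(\mu,\br)}{\Phi^*(\mu,\br)}.
\end{align*}
\end{define}

We have $\Gamma\ge1$, with equality when the device sees the state for free. Mixing the procedures $v(s)$ uniformly gives $\Phi\le\max_{u,s}C(u,s)+|\cS|^p\Phi^*$. Since $\Phi^*\ge\min_if_i(1)$, it follows that $\Gamma$ is finite.

Throughout the paper, put $(k,K)=(1/2,\,8)$ for linear costs. Otherwise put
\begin{align*}
k=\frac{2^{-p-1}}{\int_0^\infty(1+z)^pe^{-z}\,dz},\qquad K=\big(12(p+1)\big)^{p+1}.
\end{align*}

\begin{lemma}\label{lem:iid}
We have $\giid\ge k\Gamma$, and $\gamma(\br)\ge k\Gamma(\br)$ for every profile $\br$.
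\end{lemma}
\begin{proof}
See Appendix~\ref{app:iid}.
\end{proof}

\subsection{Primal and dual programs}\label{sub:pd}
To design an algorithm for a profile $\br$, delete the items with $r_i=0$ and rename $f_i^{[r_i]}$ as $f_i$. Because $(f^{[r]})^{[r']}=f^{[rr']}$, this cannot increase $\Gamma$. Hence we may assume that the actual profile is $\mathbf1=(1,\dots,1)$.

The programs use a parameter $\rho\ge1$ and four constants. For linear costs, set
\begin{align}
\lambda=\eta=\frac1{2+1/\sqrt8},\quad\epsilon=\frac\lambda{\sqrt8},\quad\Lambda=1+\frac\rho\lambda.\label{eq:par1}
\end{align}
Otherwise, set
\begin{align}
\lambda=\epsilon=\frac1{2(p+1)},\quad\eta=\frac12,\quad\Lambda=6\rho\big(12(p+1)\big)^p.\label{eq:par2}
\end{align}
In both cases,
\begin{align}
\lambda+\eta+\epsilon\le1,\quad\Lambda\ge\max(2,\lambda\rho),\quad\Lambda/\lambda\le K\rho.\label{eq:par}
\end{align}

We attach two prices to item $i$ when its age under the online algorithm is $a$:
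\begin{align*}
F_i(a)=\sum_{j=1}^af_i(j),\quad G_i(a)=\sum_{j\ge1}\big[f_i(a+j)-\Lambda f_i(j)\big]^+.
\end{align*}
The first is the age cost accumulated since the last online refresh. The second bounds how far the online age cost can exceed $\Lambda$ times the offline one after an offline refresh. By Eq.~(\ref{eq:degree}), it has finitely many non-zero terms. For an age vector $\ba$, the best net gain of an offline algorithm in state $s$ is
\begin{align}
R_\ba(s)=\max_{u\in\cU}\Big\{\sum_iG_i(a_i)\,q_i(u,s)-\lambda\rho\,C(u,s)\Big\}.\label{eq:R}
\end{align}
The amount by which an online procedure $u$ falls short of this gain is
\begin{align*}
Z_\ba(u,s)=R_\ba(s)+\lambda C(u,s)-\eta\sum_iF_i(a_i)\,q_i(u,s).
\end{align*}

\textbf{Primal program:}
\begin{align}
P(\ba)=\min_{u\in\cU}\ \max_{s\in\cS}\ Z_\ba(u,s).\label{eq:primal}
\end{align}

\textbf{Dual program:}
\begin{align}
\max_\mu\ \min_{u\in\cU}\ \sum_s\mu(s)\,Z_\ba(u,s).\label{eq:dual}
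\end{align}
The dual objective is affine in $\mu$ and in the vector describing $u$, and both range over compact convex sets. By the minimax theorem \cite{sion}, the two programs have the same value.

\section{Online scheduling algorithm design}
\subsection{Randomized online scheduling algorithm}
Alg.~\ref{alg} runs an optimal primal solution in every slot. If a procedure maps one of finitely many estimates to a random action from a finite set, then Eq.~(\ref{eq:primal}) is a linear program in the conditional probabilities of the actions. If the state is seen for free, a max-weight rule solves it. The dual program is needed only for the analysis.

\begin{algorithm}[t]
\SetAlgoLined
Given $\rho$, set $\lambda,\eta,\epsilon,\Lambda$ by Eq.~(\ref{eq:par1}) or (\ref{eq:par2})\;
$a_i\leftarrow1$ for all $i$\;
\For{each new slot}{
Find a procedure $u$ attaining $P(\ba)$ in Eq.~(\ref{eq:primal})\;
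Run $u$\;
$a_i\leftarrow1$ for the refreshed items, and $a_i\leftarrow a_i+1$ for the others\;
}
\caption{Minimax online scheduling algorithm.}
\label{alg}
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg}}
The definition of $\Gamma$ controls only a sum of non-linear functions of the refresh probabilities. The dual objective is linear in those probabilities, with coefficients set by the present ages. The next lemma passes from one to the other by choosing a profile item by item.

\begin{lemma}\label{lem:scalar}
Fix an item and omit its index. For every integer $a\ge1$ and every $q^*\in[0,1]$, there is an $r\in\{0\}\cup[1,\infty)$ with $f^{[r]}(1/q^*)<\infty$ such that, for all $q\in[0,1]$,
\begin{align}
&G(a)\,q^*+\lambda\rho\,f^{[r]}(1/q^*)\nonumber\\
&\qquad\le\eta F(a)\,q+\lambda f^{[r]}(1/q)+\epsilon f(a).\label{eq:scalar}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scalar}.
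\end{proof}

\begin{lemma}\label{lem:value}
If $\rho\ge\Gamma$, then for every age vector $\ba$,
\begin{align}
P(\ba)\le\epsilon\sum_if_i(a_i).\label{eq:value}
\end{align}
\end{lemma}
\begin{proof}
We bound the dual value. Fix $\mu$, and let $v(s)$ attain the maximum in Eq.~(\ref{eq:R}). With $C^*=C(v,\mu)$ and $q_i^*=q_i(v,\mu)$,
\begin{align*}
\sum_s\mu(s)R_\ba(s)=\sum_iG_i(a_i)\,q_i^*-\lambda\rho\,C^*.
\end{align*}
Choose $r_i$ by applying Lemma~\ref{lem:scalar} to $(a_i,q_i^*)$. There is a procedure $u$ for which $C=C(u,\mu)$ and $q_i=q_i(u,\mu)$ satisfy
\begin{align}
C+\sum_if_i^{[r_i]}(1/q_i)\le\rho\Big(C^*+\sum_if_i^{[r_i]}(1/q_i^*)\Big).\label{eq:response}
\end{align}
Indeed, idling works if every $r_i$ is zero. Otherwise $\br$ is a profile, the expression in parentheses is finite and at least $\Phi^*(\mu,\br)$, and $\Phi(\mu,\br)\le\rho\,\Phi^*(\mu,\br)$.

Sum Eq.~(\ref{eq:scalar}) over the items and add $\lambda$ times Eq.~(\ref{eq:response}). All terms involving $\br$ are finite and cancel, leaving
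\begin{align*}
&\sum_iG_i(a_i)\,q_i^*-\lambda\rho\,C^*+\lambda C-\eta\sum_iF_i(a_i)\,q_i\\
&\qquad\le\epsilon\sum_if_i(a_i).
\end{align*}
The left-hand side is $\sum_s\mu(s)Z_\ba(u,s)$.
\end{proof}

We next relate the two prices to the actual age costs.

\begin{lemma}\label{lem:charge}
Consider two refresh sequences $d(t)$ and $d^*(t)$ for one item, with ages $a(t)$ and $a^*(t)$. With all sums over $1\le t\le T$,
\begin{align}
\sum F(a(t))\,d(t)&\le\sum f(a(t)),\label{eq:chargeF}\\
\sum G(a(t))\,d^*(t)&\ge\sum\big(f(a(t))-\Lambda f(a^*(t))\big).\label{eq:chargeG}
\end{align}
\end{lemma}
\begin{proof}
If $d(t)=1$, then $F(a(t))$ is the age cost of slots $t-a(t)+1,\dots,t$. These intervals are disjoint, which gives Eq.~(\ref{eq:chargeF}).

For Eq.~(\ref{eq:chargeG}), fix $t$. If $d^*$ has no refresh before $t$, then $a^*(t)=t\ge a(t)$ and the $t$-th term on the right is negative. Otherwise put $j=a^*(t)$ and $\tau=t-j$, so that $d^*(\tau)=1$. Since $a(t)\le a(\tau)+j$, the $t$-th term on the right is at most the $j$-th term in the definition of $G(a(\tau))$. Different slots $t$ give different pairs $(\tau,j)$.
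\end{proof}

\begin{theorem}\label{thm:main}
Consider any system as in Section~\ref{sub:network}, with age costs of degree at most $p$. For every profile, running time and connectivity pattern, Alg.~\ref{alg} with $\rho\ge\Gamma$ has expected total cost at most $K\rho$ times the offline optimum. Moreover,
\begin{align*}
k\,\Gamma\le\giid\le\gamma^*\le K\,\Gamma.
\end{align*}
In particular, $\gamma^*\le8\Gamma\le16\,\giid$ for linear costs.
\end{theorem}
\begin{proof}
Fix $\bs$ and an offline algorithm. Run it and Alg.~\ref{alg} with independent randomness. Let $A$ and $D$ be the expected total age and downloading costs of Alg.~\ref{alg}, and use stars for the offline algorithm. By Eq.~(\ref{eq:R}) and Lemma~\ref{lem:value}, in every slot $t$,
\begin{align*}
&\sum_iG_i(a_i(t))\,q_i(u^*(t),s(t))-\lambda\rho\,C(u^*(t),s(t))\\
&\quad\le R_{\ba(t)}(s(t))\\
&\quad\le\eta\sum_iF_i(a_i(t))\,q_i(u(t),s(t))\\
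&\qquad-\lambda C(u(t),s(t))+\epsilon\sum_if_i(a_i(t)).
\end{align*}
Given both histories and both chosen procedures, the two values of $q_i$ here are the conditional means of $d_i^*(t)$ and $d_i(t)$. Take expectations, sum over $t$, and apply Lemma~\ref{lem:charge} to get
\begin{align}
A-\Lambda A^*-\lambda\rho D^*\le(\eta+\epsilon)A-\lambda D.\label{eq:final}
\end{align}
By Eq.~(\ref{eq:par}), this implies $\lambda(A+D)\le\Lambda(A^*+D^*)$, and hence $A+D\le K\rho\,(A^*+D^*)$. Taking $\rho=\Gamma$ gives $\gamma^*\le K\Gamma$. The lower bound is Lemma~\ref{lem:iid}.
\end{proof}

\begin{remark}
The device need not know $\Gamma$. In each slot it can try $\rho=1,2,4,\dots$ until Eq.~(\ref{eq:value}) holds, which happens at some $\rho\le2\Gamma$. Since $Z_\ba(u,s)$ is non-increasing in $\rho$, the procedure found satisfies the inequalities used above with $\rho=2\Gamma$. The ratio is then at most $2K\Gamma$.
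\end{remark}

\section{Applications}
In the first two applications, the offline algorithm knows exactly which requests would succeed. It is therefore the usual clairvoyant benchmark.

\subsection{Multiple items and imperfect channel estimation}
Let $\cS=\{0,1\}^n$, where $s_i=1$ means that item $i$ is available from an access point in range. In each slot the device sees free estimates $y_1,\dots,y_n$. Given the state, they are independent and $y_i$ has law $P_{s_i}$. The device may then request one item at cost $c\ge0$. A request for item $i$ succeeds if and only if $s_i=1$.

Let $\beta(\alpha)$ be the largest probability of declaring an item available under $P_1$, among randomized tests that do so with probability at most $\alpha$ under $P_0$. This function is concave and non-decreasing.

\begin{theorem}\label{thm:roc}
In this system, let $f_i(a)=a^p$ for all $i$, and put
\begin{align*}
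\Psi=\inf_{0\le\alpha\le1/n}\big\{\beta(\alpha)^{-p}+\alpha\,c^{1/(p+1)}\big\}.
\end{align*}
Then $\Psi/5\le\Gamma\le3^p\Psi$. Hence $\gamma^*=\Theta(\Psi)$, with constants depending only on $p$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:roc}.
\end{proof}

\begin{corollary}
Let $p=1$ in Theorem~\ref{thm:roc}.
\begin{enumerate}
\item If each $y_i$ is $s_i$ flipped with probability $\delta\le1/2$, then $\gamma^*=\Theta(1+\delta n+\sqrt\delta\,c^{1/4})$.
\item Let $n=1$, $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\sqrt{\kappa\ln c},1)$, with $\kappa\ge0$ fixed and $c\to\infty$. If $\kappa\ge1$, then $\gamma^*=O(1)$. If $\kappa<1$, then
\begin{align*}
\gamma^*=c^{\left(1-\sqrt{\kappa(2-\kappa)}\right)/4+o(1)}.
\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, $\Psi=1$ if $\delta=0$. For $\delta>0$, $\beta(\alpha)$ is within a factor of two of $\min(1,\alpha/\delta)$. So $\Psi$ has the order of the minimum of $\delta/\alpha+\alpha\sqrt c$ over $\alpha\le\min(\delta,1/n)$. That minimum has order $\max(1,\delta n)+\sqrt\delta\,c^{1/4}$.

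In the second case, threshold tests are optimal. For the threshold $x\sqrt{\ln c}$ with $x\ge\sqrt\kappa$, the two terms in $\Psi$ are $c^{(x-\sqrt\kappa)^2/2+o(1)}$ and $c^{(1-x^2)/2+o(1)}$. Over all thresholds, the first term increases and the second decreases. For $\kappa<1$ the exponents agree at $x=(\sqrt\kappa+\sqrt{2-\kappa})/2$, which gives the claim. For $\kappa\ge1$, the choice $x=1$ gives $\beta\ge1/2$ and $\alpha\le c^{-1/2}$.
\end{proof}

Thus, with binary estimates of error probability $\delta$, the single-item system of \cite{tseng} has a bounded ratio exactly when $\delta=O(c^{-1/2})$.

\subsection{Power control with estimation errors}
Let $n=1$ and $f(a)=a$. The available energy levels are $1,2,4,\dots,c$, where $c$ is a power of two. The state is the least level $x$ that succeeds, with $x=\infty$ during an outage. The device sees $y=\ln x+\sigma N$, where $N$ is standard normal. It then idles or pays for one level. If $\sigma=0$, then $\Gamma=1$ and the ratio is at most 8 for every $c$. Any fixed error makes it unbounded.

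\begin{theorem}\label{thm:power}
In this system, for fixed $\sigma>0$ and $c\to\infty$, both $\gamma(1)$ and $\gamma^*$ equal $\exp\big((\sigma/2+o(1))\sqrt{\ln c}\big)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

\subsection{Partial information about the connectivity pattern}
Suppose that slot $t$ comes with a free estimate $y(t)$. Given $\bs$, the estimates are independent and the law of $y(t)$ depends only on $s(t)$. Suppose also that $\cU$ consists of all randomized rules that map the estimate to an action in a given set.

\begin{corollary}\label{cor:forecast}
In such a system, give the device $T$ and all of $y(1),\dots,y(T)$ in advance, and disclose $s(t)$ after slot $t$. The optimal competitive ratio, in the worst case over profiles, still lies in $[k\Gamma,K\Gamma]$.
\end{corollary}
\begin{proof}
Only the lower bound needs proof. Let the states be i.i.d., and generate the outcome of the action in slot $\tau$ from an independent seed $\xi(\tau)$. Fix $t$. Condition on the device's coins and on $(s(\tau),y(\tau),\xi(\tau))$ for all $\tau\ne t$. The action in slot $t$ is then a function of $y(t)$ alone. So the device runs a random member of $\cU$ that is independent of $(s(t),y(t),\xi(t))$. This is the only property of online algorithms used in Appendix~\ref{app:iid}.
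\end{proof}

\section{Extensions}
We now examine the growth condition and the worst case over profiles.

\subsection{Arbitrary non-linear age cost functions}\label{sub:doubling}
In the model of \cite{tseng} the state is observed, so $\Gamma=1$. The next theorem therefore shows that Eq.~(\ref{eq:degree}) cannot be weakened, except by constant factors in $f$. It also shows that the extension to general age costs in \cite[Sec.~VI-A]{tseng} cannot hold uniformly in the running time.

\begin{theorem}\label{thm:doubling}
Consider one item, an exactly observed ON/OFF channel, a cost $c$ per download, and a non-decreasing age cost $f:\{1,2,\dots\}\to(0,\infty)$. Then $\gamma(1)$ is bounded uniformly in $c$ if and only if $\sup_af(2a)/f(a)<\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:doubling}.
\end{proof}

\subsection{Prescribed weights}
An \textit{outage state} is one in which no procedure refreshes any item. When such a state exists, we can also treat the given age costs without rescaling them.

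\begin{theorem}\label{thm:fixed}
Suppose that $\cS$ contains an outage state.
\begin{enumerate}
\item If $n=1$, then $k\Gamma(1)\le\gamma(1)\le K\Gamma(1)$.
\item Let $f_i(a)=w_ia$ and $W=\max_iw_i/\min_iw_i$. Let $\gamma_0$ and $\Gamma_0$ be the maxima of $\gamma(\br)$ and $\Gamma(\br)$ over profiles in $\{0,1\}^n$. Then
\begin{align*}
\Gamma_0/2\le\gamma_0\le15\big(1+\ln(20n^2W^2)\big)\,\Gamma_0.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\begin{remark}
With several items, $\Gamma(\mathbf1)$ alone does not control $\gamma(\mathbf1)$. Take an integer $m\ge2$, no downloading costs, $f_1(a)=f_2(a)=a$, and $f_3(a)=f_4(a)=a/m$. The states are an outage and the pairs $(j,z)\in\{1,2\}\times\{1,\dots,m\}$. A procedure guesses $z$ blindly. In state $(j,z)$, item $j$ is refreshed, item $3-j$ is refreshed if the guess is right, and item $2+j$ is refreshed with probability $1/m$. The remaining item is not refreshed.

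If $j$ equals 1 and 2 with probabilities $x_1$ and $x_2$, then $\Phi^*\ge1/x_1+1/x_2\ge\Phi/2$. So $\Gamma(\mathbf1)\le2$. Now alternate $j$ in blocks of $m$ slots and draw $z$ uniformly in each slot. Items 3 and 4 have mean age at most $4m$, so the offline algorithm pays at most $10m$ per block. An online algorithm misses all $m$ guesses of a block with probability at least $1/4$, so it pays at least $m^2/8$ per block in expectation. Hence $\gamma(\mathbf1)\ge m/80$.
\end{remark}

\section{Conclusion}
We studied timely downloads in finite-state systems whose sensing and transmissions last one slot. For age costs of bounded degree, and in the worst case over profiles, the optimal competitive ratio equals the value of channel knowledge on i.i.d.\ channels up to a constant factor. A large ratio is therefore always explained by ignorance of the present channel, and non-stationarity adds only a constant factor. We do not know the best constants in Theorem~\ref{thm:main}, or whether the logarithm in Theorem~\ref{thm:fixed} is needed. Devices that do not learn which transmissions succeed, and devices that carry a battery state between slots, are outside our model.

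\appendices

\section{Proof of Lemma~\ref{lem:iid}}\label{app:iid}
Fix $\br$ and $\mu$ with $\Phi^*(\mu,\br)<\infty$, and let the states be i.i.d.\ with law $\mu$. Ignore the items with $r_i=0$, and write $g_i=f_i^{[r_i]}$.

\textit{Offline cost.} Let $v$ attain $\Phi^*$, and run $v(s(t))$ in slot $t$. Item $i$ is refreshed independently in each slot with probability $q=q_i(v,\mu)$. If $q=0$, its cost per slot is at most $g_i(1/q)$. If $q>0$, its age is stochastically dominated by a geometric variable of mean $1/q$. That variable is dominated by $(1+X)/q$, where $X$ is exponential with mean one. By Eq.~(\ref{eq:degree}),
\begin{align}
\E\,OPT_\br(\bs)\le T\,\E[(1+X)^p]\,\Phi^*(\mu,\br).\label{eq:off}
\end{align}
For linear costs, the geometric mean $1/q$ gives the bound $T\Phi^*(\mu,\br)$.

\textit{Online cost.} For each $T$, take any online algorithm. Its procedure $u(t)$ is independent of $s(t)$. By convexity and compactness, the mean of the vectors describing $u(1),\dots,u(T)$, over time and randomness, describes some $\bar u_T\in\cU$. The expected downloading cost is $T\,C(\bar u_T,\mu)$. The number $N_i$ of refreshes of item $i$ has mean $T\,q_i(\bar u_T,\mu)$. Put
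\begin{align*}
x_i=\frac{T}{2(\E N_i+1)}=\frac1{2(q_i(\bar u_T,\mu)+1/T)}.
\end{align*}
At most $x_i(N_i+1)$ slots have $a_i(t)\le x_i$, and this bound has mean $T/2$. So the expected age cost of item $i$ is at least $(T/2)\,g_i(\max(1,x_i))$.

Every sequence of running times tending to infinity has a subsequence along which the vector of $\bar u_T$ converges to that of some $u\in\cU$. By Eq.~(\ref{eq:degree}), $g_i(\max(1,1/(2q)))\ge2^{-p}g_i(1/q)$ for $q\in[0,1]$. Hence
\begin{align}
\liminf_{T\to\infty}\ \inf_\pi\frac{\E J_\br(\bs,\pi)}T\ge2^{-p-1}\,\Phi(\mu,\br).\label{eq:on}
\end{align}
For linear costs, the Cauchy--Schwarz inequality gives $\sum_ta_i(t)\ge T^2/(2(N_i+1))$. By Jensen's inequality, this has mean at least $Tx_i$, so the constant in Eq.~(\ref{eq:on}) improves to $1/2$.

Dividing Eq.~(\ref{eq:on}) by Eq.~(\ref{eq:off}) shows that the limiting ratio of expected costs is at least $k\Phi/\Phi^*$. This ratio is a lower bound on both $\giid$ and $\gamma(\br)$.

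\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
Write $h=f(a)$. If $G(a)q^*\le\epsilon h$, then $r=0$ works. Assume from now on that $G(a)q^*>\epsilon h$. In particular $q^*>0$, so $f^{[r]}(1/q^*)$ is finite for every $r$.

\textit{Linear costs.} Let $f(a)=wa$, so that $f^{[r]}(1/q)=wr^2/q$. Put
\begin{align*}
\theta=\sqrt2\,\lambda=4\epsilon,\qquad x=\frac{\lambda aq^*}{2\rho}.
\end{align*}
Comparing the sum with an integral gives
\begin{align*}
G(a)=w\sum_{j\ge1}[a-(\Lambda-1)j]^+\le\frac{wa^2}{2(\Lambda-1)}=\frac{\lambda wa^2}{2\rho}.
\end{align*}
Also $F(a)\ge wa^2/2$. Therefore, for $r\ge1$,
\begin{gather}
G(a)q^*\le hx,\qquad\lambda\rho f^{[r]}(1/q^*)=\frac{\theta^2r^2h}{4x},\label{eq:lin1}\\
\eta F(a)q+\lambda f^{[r]}(1/q)\ge\lambda w\Big(\frac{a^2q}2+\frac{r^2}q\Big)\ge\theta rh.\label{eq:lin2}
\end{gather}
So Eq.~(\ref{eq:scalar}) holds if $(x-\theta r/2)^2/x\le\epsilon$. Our assumption implies $x>\epsilon=\theta/4$. Take $r=\max(1,2x/\theta)$. If $x\ge\theta/2$, the expression vanishes. If $\theta/4<x<\theta/2$, it is at most $(\theta/4)^2/(\theta/4)=\epsilon$.

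\textit{Degree at most $p$.} Take
\begin{align*}
r=\frac{2G(a)q^*}{\lambda h},
\end{align*}
which exceeds 2 because $\epsilon=\lambda$. We show that $\lambda rh$ lies between the two sides of Eq.~(\ref{eq:scalar}).

For $j\le a$ we have $f(j)\ge(j/a)^ph$. Thus $F(a)\ge ah/(p+1)$ and $\eta F(a)\ge\lambda ah$. If $q\ge r/a$, then $\eta F(a)q\ge\lambda rh$. If $q<r/a$, then $\lambda f^{[r]}(1/q)=\lambda rf(r/q)\ge\lambda rh$. So the right-hand side is at least $\lambda rh$.

Next consider the terms of $G(a)$. For $j\ge a/p$, we have $f(a+j)\le(p+1)^pf(j)\le\Lambda f(j)$, so the term vanishes. For $j<a/p$, we have $f(a+j)\le(1+1/p)^ph\le3h$. Let $b$ be the largest index of a positive term, which exists because $G(a)>0$. Then
\begin{align*}
G(a)\le3hb,\qquad\Lambda f(b)\le3h.
\end{align*}
It follows that $r/q^*\le6b/\lambda=12(p+1)b$, and so
\begin{align*}
f(r/q^*)\le\big(12(p+1)\big)^p\,\frac{3h}\Lambda=\frac h{2\rho}.
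\end{align*}
The left-hand side of Eq.~(\ref{eq:scalar}) equals $\lambda rh/2+\lambda\rho rf(r/q^*)$, which is therefore at most $\lambda rh$.

\section{Proof of Theorem~\ref{thm:roc}}\label{app:roc}
Put $L=c^{1/(p+1)}$ and $\psi(\alpha)=\beta(\alpha)^{-p}+\alpha L$.

\textit{Upper bound.} Fix $\mu$ and $\br$ with $\Phi^*<\infty$. Let $I=\{i:r_i\ge1\}$ and $w_i=r_i^{p+1}$. Let $v$ attain $\Phi^*$, with refresh probabilities $q_i^*$. Since $\max(cq,q^{-p})\ge L^p$ for every $q$,
\begin{align}
\Phi^*\ge\sum_{i\in I}\big(cq_i^*+w_i(q_i^*)^{-p}\big)\ge|I|\,L^p.\label{eq:phistar}
\end{align}

Fix $\alpha\le1/n$ with $\beta=\beta(\alpha)>0$. Apply the corresponding test independently to each item of $I$, and \textit{flag} those declared available. Given an order on $I$, the \textit{priority procedure} requests the first flagged item. In any state, it refreshes the first available item of $I$, if there is one, with probability at least $\beta(1-\alpha)^{n-1}\ge\beta/3$.

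Given numbers $z_i\ge0$, order $I$ by decreasing $z_i$. Since $v$ refreshes at most one item per slot, this priority procedure satisfies
\begin{align*}
\sum_{i\in I}z_i\,q_i(u,\mu)\ge\frac\beta3\sum_{i\in I}z_i\,q_i^*.
\end{align*}
By the minimax theorem, some mixture of priority procedures has $q_i(u,\mu)\ge\beta q_i^*/3$ for all $i\in I$. Cancel requests for each item with a suitable probability so that equality holds. A request can fail only after a false flag, and the expected number of false flags is at most $\alpha|I|$. By Eq.~(\ref{eq:phistar}),
\begin{align*}
\Phi&\le c\alpha|I|+\sum_{i\in I}\big(cq_i^*+(3/\beta)^pw_i(q_i^*)^{-p}\big)\\
&\le\big(\alpha L+(3/\beta)^p\big)\Phi^*.
\end{align*}
Hence $\Gamma\le3^p\Psi$.

\textit{Lower bound.} First give every item the weight $w$, and let exactly one item, chosen uniformly, be available. Then $\Phi^*\le c+wn^{p+1}$. For a procedure $u$, let $\alpha_i$ be the probability that it requests item $i$ when nothing is available, so that $\sum_i\alpha_i\le1$. Making item $i$ available changes only the law of $y_i$. Thus $q_i(u,\mu)\le\beta(\alpha_i)/n$. The function $\beta^{-p}$ is convex and non-increasing, so $\Phi\ge wn^{p+1}\beta(1/n)^{-p}$. Letting $w\to\infty$ gives
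\begin{align}
\Gamma\ge\beta(1/n)^{-p}.\label{eq:many}
\end{align}
If $c<1$, then $\Psi\le\psi(1/n)\le\Gamma+1\le2\Gamma$, and we are done.

For $c\ge1$, take $\br=(1,0,\dots,0)$. Let item 1 be available with probability $1/L$, and let the others never be available. Then $\Phi^*\le2L^p$. Let $\alpha$ be the probability that a procedure attaining $\Phi$ requests item 1 when it is unavailable. Since $\alpha\le1\le\beta(\alpha)^{-p}$,
\begin{align*}
\Phi\ge L^p\big(\alpha(L-1)+\beta(\alpha)^{-p}\big)\ge L^p\psi(\alpha)/2.
\end{align*}
So $\psi(\alpha)\le4\Gamma$. If $\alpha\le1/n$, then $\Psi\le4\Gamma$. Otherwise Eq.~(\ref{eq:many}) gives $\Psi\le\psi(1/n)\le\Gamma+\psi(\alpha)\le5\Gamma$. The claim about $\gamma^*$ follows from Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}
We have $\Gamma(1)/2\le\gamma(1)\le\gamma^*\le8\Gamma$, so it suffices to bound $\Gamma$ above and $\Gamma(1)$ below. Put $\ell=\sqrt{\ln c}$, and let $Q$ be the standard normal tail. We use $Q(z)\le e^{-z^2/2}/2$ for $z\ge0$, and $Q(z)\ge e^{-z^2/2}/(6z)$ for $z\ge1$.

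\textit{Upper bound.} Let $M=e^{\sigma\ell}$. Fix $\mu$ and a weight $w\ge1$, and write $\Phi^*=C^*+w/q^*$ with $q^*>0$.

Suppose that $q^*\le c^{-1/2}$. The device recognizes outages, so it can obtain the refresh probability $q^*$ by using level $c$ in a random fraction of the other slots. This costs $cq^*\le1/q^*$, and so $\Phi\le2\Phi^*$.

Suppose that $q^*>c^{-1/2}$, and put $x_0=2C^*/q^*\ge2$. A success in state $x$ costs at least $x$, so Markov's inequality gives $\mu(x\le x_0)\ge q^*/2$. Flag the slot if $y\le\ln x_0$. Then
\begin{align*}
g:=\Pr[\text{flag},\,x\le Mx_0]&\ge q^*/4,\\
\Pr[\text{flag},\,x>Mx_0]&\le Q(\ell)\le q^*/2\le2g.
\end{align*}
In a flagged slot, with probability $q^*/(4g\sqrt M)$, use the largest level that does not exceed $Mx_0$. The refresh probability is $q^*/(4\sqrt M)$. The probability of transmitting is at most three times that, so the expected downloading cost is at most $\frac32\sqrt M\,C^*$. The two cases give $\Gamma\le4e^{\sigma\ell/2}$.

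\textit{Lower bound.} For large $c$, choose a level $x_1$ such that
\begin{align*}
M:=c/x_1=e^{\sigma(\ell-\Delta)},\qquad\Delta=\ell^{2/3}+O(1).
\end{align*}
Let the state be $x_1$ with probability $x_1^{-1/2}\le1/2$, and $c$ otherwise. With weight one, $\Phi^*\le2\sqrt{x_1}$.

Suppose that a procedure has $C+1/q\le\sqrt c/2$ under this law. Then $q\ge2/\sqrt c$, and level $c$ is used with probability at most $1/(2\sqrt c)$. Let $\alpha$ and $\beta$ be the probabilities of using a level at least $x_1$ in states $c$ and $x_1$, respectively. From $C\ge\alpha x_1/2$ and $q\le1/(2\sqrt c)+\beta/\sqrt{x_1}$, we get
\begin{align*}
\alpha\le M/\sqrt c,\qquad\beta\ge M^{-1/2}.
\end{align*}
For large $c$,
\begin{align*}
Q(\ell-\Delta/2)\ge\frac{e^{\ell\Delta/2-\Delta^2/8}}{6\ell\sqrt c}\ge\frac M{\sqrt c}\ge\alpha.
\end{align*}
The two laws of $y/\sigma$ are unit-variance normals whose means differ by $\ell-\Delta$. The Neyman--Pearson lemma gives $\beta\le Q(\Delta/2)\le e^{-\Delta^2/8}$. This is less than $M^{-1/2}$ for large $c$, a contradiction. Hence $\Phi>\sqrt c/2$ and $\Gamma(1)\ge\sqrt M/4=e^{(\sigma/2-o(1))\ell}$.

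\section{Proof of Theorem~\ref{thm:doubling}}\label{app:doubling}
\textit{Sufficiency.} Suppose that $f(2a)\le Bf(a)$ for all $a$. Let $\tilde f$ agree with $f$ at the powers of two, with $\ln\tilde f$ affine in $\ln a$ between consecutive powers. Then $\tilde f$ is non-decreasing, has degree at most $\max(1,\log_2B)$, and is within a factor $B$ of $f$. Since $\Gamma=1$, Alg.~\ref{alg} for $\tilde f$ is $B^2K$-competitive for $f$.

\textit{Necessity.} Let $b$ be a positive multiple of 8. Choose $a\ge b$ with $f(2a)>b^{6b}f(a)$, and put $m=\lfloor a/b\rfloor$. Then $bm\le a$ and $2a\le4bm$, so $f(4bm)/f(bm)>(b^2)^{3b}$. Hence some multiple $L$ of $m$ satisfies
\begin{align*}
bm\le L<4bm,\qquad f(L+m)>b^2f(L).
\end{align*}
Set $c=Lf(L)$. The pattern consists of any number of independent rounds. A round has $\tau$ ON slots followed by $L-1$ OFF slots, where $\tau$ is uniform on $\{1,\dots,L\}$. Downloading in the first and last ON slots of each round keeps the age at most $L$. So the offline cost is at most $4c$ per round.

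Fix a round, the earlier history, and the coins of an online algorithm. Let $N$ be the number of downloads it would make in the first $\lfloor L/2\rfloor$ slots of the round if the channel stayed ON.
\begin{enumerate}
\item Suppose that $N\ge b/8$. With probability at least $1/2$ we have $\tau\ge L/2$, so the expected downloading cost is at least $bc/16$.
\item Suppose that $N+1\le b/8$. Count the values $\tau\in[2m,L/2]$ for which no download falls in $(\tau-2m,\tau]$. There are at least $L/2-2m(N+1)\ge L/4$ of them. For each, the age is at least $L+m$ in the last $m$ OFF slots. These slots cost at least $mb^2f(L)\ge bc/4$, so the expected age cost is at least $bc/16$.
\end{enumerate}
Thus $\gamma(1)\ge b/64$ for this $c$. The number $b$ is arbitrary, and $c\ge bf(1)$ tends to infinity with it.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Both lower bounds follow from Lemma~\ref{lem:iid}. We first show that
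\begin{align}
\Gamma(x\br)\le\Gamma(\br)\quad\text{for all }x\ge1.\label{eq:thin}
\end{align}
Given $\mu$, let $\mu'$ draw from $\mu$ with probability $1/x$ and be the outage state otherwise. Then $q_i(u,\mu')=q_i(u,\mu)/x$ and $C(u,\mu')\ge C(u,\mu)/x$. Since $f^{[xr]}(1/q)=xf^{[r]}(x/q)$, we get $\Phi(\mu',\br)\ge\Phi(\mu,x\br)/x$. A map attaining $\Phi^*(\mu,x\br)$ may be taken to idle in the outage state, so $\Phi^*(\mu',\br)\le\Phi^*(\mu,x\br)/x$. This proves Eq.~(\ref{eq:thin}). For $n=1$ it gives $\Gamma=\Gamma(1)$, and the first claim follows from Theorem~\ref{thm:main}.

For the second claim it suffices to treat the profile $\mathbf1$, because deleting items increases none of $n$, $W$ and $\Gamma_0$. Put
\begin{align*}
B=20nW,\qquad H=1+\ln(nWB),\qquad\rho=H\Gamma_0.
\end{align*}
Call item $i$ \textit{young} if $a_i<\max_ja_j/B$. Run Alg.~\ref{alg} with the constants of Eq.~(\ref{eq:par1}), but replace $G_i(a_i)$ by zero for young items.

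\textit{Eq.~(\ref{eq:value}) still holds.} Fix $\mu$, and define $C^*$ and $q_i^*$ as in Lemma~\ref{lem:value}. Put $h_i=w_ia_i$ and $x_i=\lambda a_iq_i^*/(2\rho)$. By Eq.~(\ref{eq:lin1}), the items that are young or have $x_i\le\epsilon$ contribute at most $\epsilon\sum_ih_i$ to $\sum_iG_i(a_i)q_i^*$. If there are no other items, idling suffices.

Otherwise number the other items $1,\dots,n'$ by decreasing $x_i$, and let $S_j=h_1+\dots+h_j$. None of them is young, so $S_{n'}/S_1\le nWB$. Let $l$ maximize $x_lS_l$. Then
\begin{align}
\sum_{j\le n'}h_jx_j\le x_lS_l\sum_{j\le n'}\frac{h_j}{S_j}\le Hx_lS_l.\label{eq:weak}
\end{align}
Take the profile equal to $r=2Hx_l/\theta$ on items $1,\dots,l$ and zero elsewhere, where $\theta=4\epsilon$. Note that $r\ge H/2\ge1$. By Eq.~(\ref{eq:thin}), some procedure satisfies Eq.~(\ref{eq:response}) for this profile with $\rho/H$ in place of $\rho$. Combining this with Eqs.~(\ref{eq:lin1}) and (\ref{eq:lin2}),
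\begin{align*}
&\eta\sum_iF_i(a_i)\,q_i-\lambda C+\lambda\rho\,C^*\\
&\qquad\ge\sum_{i\le l}h_i\Big(\theta r-\frac{\theta^2r^2}{4Hx_i}\Big)\ge Hx_lS_l.
\end{align*}
Together with Eq.~(\ref{eq:weak}), this bounds the dual objective by $\epsilon\sum_ih_i$.

\textit{The loss in Eq.~(\ref{eq:chargeG}) is small.} For item $i$, the proof of Lemma~\ref{lem:charge} now misses only the slots $t$ with $a_i(t)>\Lambda a_i^*(t)$ for which $i$ was young at the preceding offline refresh $\tau$. Call a maximal interval on which $a_i$ increases a \textit{cycle}. Since $\Lambda\ge2$, such slots $t$ and $\tau$ lie in the same cycle, and $a_i(t)<2a_i(\tau)$.

Consider a cycle in which $i$ is young at least once, and let $a$ be its age in the last such slot. The missed slots of the cycle have distinct ages below $2a$, so their age cost is at most $2w_ia^2$. In that last slot, some item has age above $Ba$. This item has age at least $Ba/2$ in each of the first $a$ slots of the cycle, so those slots carry a total age cost of at least $Ba^2\min_jw_j/2$. The missed cost is at most $4W/B$ times this amount.

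The cycles of one item are disjoint. Summing over cycles and items, the expected missed cost is at most $(4nW/B)A=A/5$. So Eq.~(\ref{eq:final}) holds with $A/5$ added to its right-hand side. The competitive ratio is at most $\Lambda/(\lambda-1/5)\le15\rho$, as claimed.

\end{document}
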